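# Counting inversions gives a short proof that ranking by wins is a 5-approximation

Claude

*Autonomous unpublished manuscript*

#### Abstract

Coppersmith, Fleischer and Rudra proved that sorting the vertices of a tournament by weighted indegree approximates the minimum feedback arc set within a factor of 5, provided the weights are nonnegative and satisfy $w_{uv}+w_{vu}=1$. We prove this theorem, under the same assumptions and for every way of breaking ties, by a single charging argument. The proof needs neither the Diaconis–Graham inequality nor the rearrangement lemma of the original. We also simplify their construction of unweighted tournaments on which the ratio tends to 5 however ties are broken.

## 1 Introduction

After a round-robin competition, the players are usually listed by their number of wins. Such a list may contain upsets, that is, games in which the winner is listed below the loser. Coppersmith, Fleischer and Rudra [5] proved that it never contains more than five times as many upsets as the best possible list. This paper gives a simpler proof of that fact.

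The theorem allows a game to be shared between its players. A *weighted tournament* assigns a real weight $w_{uv}\ge 0$ to every ordered pair of distinct vertices, subject to the *probability constraints* $w_{uv}+w_{vu}=1$. It is *unweighted* if all weights are 0 or 1, in which case we keep only the edges of weight 1. Given an ordering of the vertices, a *backedge* is an edge directed from a later vertex to an earlier one. The problem FAS-TOURNAMENT asks for an ordering whose backedges have the least total weight. It is NP-hard [1, 2] and has a polynomial-time approximation scheme [10].

As in [5], INCR-INDEG denotes the algorithm that sorts the vertices by nondecreasing weighted indegree, with arbitrary tie-breaking. Its guarantee supplies the starting point of the exact algorithm of Karpinski and Schudy [9], and Freund and Williamson [8] use it to analyze Copeland's rule. In rank aggregation, INCR-INDEG is Borda's method [3], for which Fagin et al. [7] also obtain a constant-factor guarantee.

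The simplest earlier proof of the factor 5 that we know is the original one [5]. It has four ingredients:

1. a bound on the $\ell_1$ distance between the indegrees and the positions in an optimal ordering;
2. a rearrangement lemma, proved by an exchange argument, saying that the sorted ordering is at least as close to the indegrees;
3. the triangle inequality, which then bounds the $\ell_1$ distance between the two orderings;
4. the Diaconis–Graham inequality [6], which converts that distance into a bound on the number of pairs that the two orderings rank differently.

We count those pairs directly. Suppose the algorithm reverses two vertices that are $d$ places apart in the optimal ordering. Then backedges of weight at least $d/2$ enter the earlier vertex or leave the later one. A vertex with backedge weight $p$ on one side can therefore be responsible for at most $2p$ reversals on that side. Summing over the vertices gives the theorem, with no induction and no outside result.

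Two elementary observations are shared with [5], and are reproved below: the formula (1) for the indegree, and the fact that reversing a pair costs at most 1. The closest counting result we know is due to Rohatgi [11, Lemma 11]. For integers $a_1,\dots,a_n$ and $b_1<\dots<b_n$, he shows that at most $2\sum_i|a_i-b_i|$ pairs $i<j$ have $a_i\ge a_j$. Combined with the first ingredient above, this would give the unweighted case of the theorem. His proof takes an extremal sequence and shows by local modifications that it is monotone. The general idea of assigning each inversion to one of its endpoints goes back at least to Diaconis and Graham [6]. Our contribution is to assign inversions by comparing their length with the backedge weights, so that no intermediate distance is needed.

It is also shown in [5] that the constant 5 cannot be lowered for this algorithm, even on unweighted tournaments with the best tie-breaking. We reprove this as well. We keep their blocks and their edges between consecutive blocks, but we break ties with edges inside a block. The analysis then needs only one indegree formula.

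Section 2 sets up notation. Section 3 contains the proof of the upper bound, and Section 4 the matching examples. Section 5 closes with a remaining question.

## 2 Preliminaries

Write $[n]=\{0,1,\dots,n-1\}$. An *ordering* of a weighted tournament on an $n$-element vertex set $V$ is a bijection $\sigma:V\to[n]$. The indegree of a vertex and the cost of an ordering are

$$
\operatorname{In}(v)=\sum_{u\ne v}w_{uv},
\qquad
B_\sigma=\sum_{u,v:\ \sigma(u)>\sigma(v)}w_{uv}.
$$

We let $\mathcal O$ be an ordering of minimum cost and $\mathcal A$ be any output of INCR-INDEG. Thus $\mathcal A(u)<\mathcal A(v)$ implies $\operatorname{In}(u)\le\operatorname{In}(v)$, and we assume nothing else about $\mathcal A$.

The *Kendall tau distance* $\mathcal K(\sigma,\rho)$ is the number of unordered pairs of vertices that $\sigma$ and $\rho$ put in opposite orders.

In RANK-AGGREGATION, the input is a list of orderings $\pi_1,\dots,\pi_k$ of $V$, and the goal is to minimize $\kappa(\sigma)=\sum_{s=1}^k\mathcal K(\sigma,\pi_s)$. Borda's method sorts the elements by their average position in the input. Following [1], let $w_{uv}$ be the fraction of the $\pi_s$ that put $u$ before $v$. These weights satisfy the probability constraints, $B_\sigma=\kappa(\sigma)/k$, and $\operatorname{In}(v)$ is the average position of $v$.

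## 3 The upper bound for FAS-TOURNAMENT

**Theorem 1** (Coppersmith, Fleischer and Rudra [5]). *In every weighted tournament with nonnegative weights satisfying the probability constraints, every output $\mathcal A$ of INCR-INDEG satisfies $B_{\mathcal A}\le 5B_{\mathcal O}$.*

Applying the theorem to the weights defined at the end of Section 2 gives the following consequence, also from [5].

**Corollary 1.** *For every instance of RANK-AGGREGATION and every way of breaking ties, the output $\mathcal A$ of Borda's method satisfies $\kappa(\mathcal A)\le5\min_\sigma\kappa(\sigma)$.*

The theorem rests on one count.

**Lemma 1.** *Under the assumptions of Theorem 1, $\mathcal K(\sigma,\mathcal A)\le4B_\sigma$ for every ordering $\sigma$.*

**Proof of Theorem 1:** A pair on which $\mathcal O$ and $\mathcal A$ agree contributes equally to both costs. Any other pair contributes at most 1 to $B_{\mathcal A}$ and at least 0 to $B_{\mathcal O}$. Hence $B_{\mathcal A}\le B_{\mathcal O}+\mathcal K(\mathcal O,\mathcal A)\le5B_{\mathcal O}$. ∎

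**Proof of Lemma 1:** Name the vertices $0,\dots,n-1$ in the order $\sigma$. Let

$$
p_i=\sum_{j>i}w_{ji}
\qquad\text{and}\qquad
q_i=\sum_{j<i}w_{ij}
$$

be the backedge weights entering and leaving $i$. Then $\sum_ip_i=\sum_iq_i=B_\sigma$, and

$$
\operatorname{In}(i)=\sum_{j<i}(1-w_{ij})+\sum_{j>i}w_{ji}=i-q_i+p_i. \tag{1}
$$

Suppose that $i<j$ but $\mathcal A$ puts $j$ before $i$. By (1),

$$
j-q_j\le\operatorname{In}(j)\le\operatorname{In}(i)\le i+p_i .
$$

So $j-i\le p_i+q_j$, and therefore

$$
j-i\le2p_i\qquad\text{or}\qquad j-i\le2q_j .
$$

For a fixed $i$, at most $2p_i$ integers $j>i$ satisfy the first inequality. For a fixed $j$, at most $2q_j$ integers $i<j$ satisfy the second. Thus

$$
\mathcal K(\sigma,\mathcal A)\le\sum_i2p_i+\sum_j2q_j=4B_\sigma. \qquad ∎
$$

## 4 A matching lower bound for INCR-INDEG

This section is independent of Section 3. It shows that no tie-breaking rule improves the constant.

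**Theorem 2** (Coppersmith, Fleischer and Rudra [5]). *For every $\epsilon>0$, there are infinitely many unweighted tournaments in which $B_{\mathcal O}>0$ and every output $\mathcal A$ of INCR-INDEG satisfies $B_{\mathcal A}\ge(5-\epsilon)B_{\mathcal O}$.*

We start from an acyclic tournament divided into blocks and reverse two sets of edges. The first set, taken from [5], makes the indegrees constant on each block other than the first and the last. The second set is much smaller, and breaks most of the resulting ties in the wrong direction.

Fix an odd integer $m\ge5$ and put $x=(m^2-1)/2$. The tournament $T_m$ has the $m^3$ vertices $(k,i)$ with $k\in[m]$ and $i\in[m^2]=\{0,\dots,2x\}$. The vertices with first coordinate $k$ form *block* $k$, which is called *inner* if $1\le k\le m-2$. We view each block as an $m\times m$ grid: if $i=rm+c$ with $r,c\in[m]$, then $(k,i)$ lies in *row* $r$ and *column* $c$.

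Let $\phi$ be the ordering $\phi(k,i)=km^2+i$. Direct every edge forward with respect to $\phi$, and then reverse the following edges.

- **Type I:** the edge between $(k,i)$ and $(k+1,j)$, whenever $j-i>x$.
- **Type II:** the edge between any two vertices in the same column of the same block.

The number of Type I edges between two consecutive blocks is

$$
1+2+\dots+x=\frac{m^4-1}{8}. \tag{2}
$$

We now compute the indegree of a vertex $(k,i)$ in row $r$ of an inner block. Before the reversals it is $km^2+i$. The Type I reversals add $\max(x-i,0)$ incoming edges from block $k+1$ and remove $\max(i-x,0)$ incoming edges from block $k-1$, a net change of $x-i$. The Type II reversals add $m-1-r$ incoming edges and remove $r$. Hence

$$
\operatorname{In}(k,i)=km^2+x+(m-1-2r). \tag{3}
$$

**Lemma 2.** *In $T_m$, we have $0<B_{\mathcal O}\le m^4(m+4)/8$.*

**Proof:** Equation (3) shows that two vertices have the same indegree, which cannot happen in an acyclic tournament. So $B_{\mathcal O}>0$. The backedges of $\phi$ are exactly the reversed edges, so by (2),

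$$
B_{\mathcal O}\le B_\phi=(m-1)\frac{m^4-1}{8}+m^2\binom m2\le\frac{m^5}{8}+\frac{m^4}{2}. \qquad ∎
$$

**Lemma 3.** *In $T_m$, every output $\mathcal A$ of INCR-INDEG satisfies $B_{\mathcal A}\ge m^4(5m-19)/8$.*

The two lemmas give

$$
\frac{B_{\mathcal A}}{B_{\mathcal O}}\ge\frac{5m-19}{m+4}=5-\frac{39}{m+4}.
$$

Theorem 2 follows by taking all sufficiently large odd $m$. It remains to prove the second lemma.

**Proof of Lemma 3:** By (3), all indegrees in an inner block $k$ lie within $m-1$ of $km^2+x$. Since $2(m-1)<m^2$, the ordering $\mathcal A$ puts each inner block entirely before the next inner block. The Type I edges between the $m-3$ pairs of consecutive inner blocks are therefore backedges of $\mathcal A$.

Next take two vertices $u,v$ of one inner block, in different columns, with the row of $u$ smaller than the row of $v$. Their edge was not reversed, so it goes from $u$ to $v$. By (3), $\operatorname{In}(v)<\operatorname{In}(u)$, so it is a backedge of $\mathcal A$. Each of the $m-2$ inner blocks contains $\binom m2\,m(m-1)$ such pairs.

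Adding the two counts, we obtain

$$
\begin{aligned}
8B_{\mathcal A}&\ge(m-3)(m^4-1)+4(m-2)m^2(m-1)^2\\
&=5m^5-19m^4+(20m^3-8m^2-m+3)\\
&\ge m^4(5m-19). \qquad ∎
\end{aligned}
$$

## 5 Conclusions and a remaining question

The proof of Lemma 1 accounts for the constant as $5=1+2+2$. Each unit of backedge weight in an optimal ordering pays for itself, for two reversed pairs at its head, and for two reversed pairs at its tail. The tournaments $T_m$ show that this total is asymptotically attained.

Weights that come from RANK-AGGREGATION also satisfy the triangle inequality $w_{uv}\le w_{uz}+w_{zv}$. Our upper bound does not use it, and $T_m$ violates it because it contains a directed triangle. We therefore do not settle the question, raised in [5], of whether Borda's method has a guarantee better than 5 for RANK-AGGREGATION.
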